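# The critical mesoscale for denoising a network without clean data

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can denoise a network by sampling $k$-node paths, correcting the subgraphs ('patches') that they induce, and averaging the corrections. In applications, the correction rule must be learned from the corrupted network itself. We determine the largest scale $k$ at which this asymptotically costs nothing in the worst case. We assume independent edge noise with known rates and Shannon capacity $C$, and we weight node pairs by how often uniformly sampled paths test them. If every nonedge becomes a false edge with a fixed positive probability, the critical scale for the class of all networks with at least $n$ nodes is $(\log n)/C$. Below it, one corrupted copy suffices to match every patch rule, including rules that are trained on the true network. This holds even for patches with order $(\log n)^2$ entries. For edge deletions, the critical scale is $\max\{(\log d)/C,\sqrt{2(\log m)/C}\}$, where $m$ is the effective number of sampled node pairs and $d$ is the number of nodes that can replace each node of a typical path. For absolute error, polynomial-time algorithms attain both thresholds. Our sharp converses use general patch rules, and dictionaries of latent motifs give converses at a constant multiple of the critical scale. By contrast, low-rank dictionaries of finite precision can be matched at scales that are polynomial in $m$.

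---

Subgraphs with a few dozen nodes carry much information about which edges of a network are genuine. Lyu, Kureh, Vendrow, and Porter [1], building on [2, 3], turned this observation into a denoising method. Their network dictionary learning (NDL) algorithm fits 'latent motifs' to the subgraphs that random paths induce. Their network denoising and reconstruction (NDR) algorithm replaces each such subgraph by a nonnegative combination of the motifs and averages the results. In their experiments, this succeeds even though the motifs come from the corrupted network. Their theory does not explain this success. It gives convergence to stationary points and an error bound for a given dictionary, and its consequence for denoising presumes a dictionary that was trained on the uncorrupted network.

In the present paper, we determine when the uncorrupted network is dispensable. We do not posit a random-graph model or a low-rank structure for it. We find a sharp transition in the scale $k$, give efficient algorithms below the transition, and show that low rank allows one to go far beyond it.

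### Motivating application: Denoising without a clean network

Consider two analysts who receive the same corrupted network. The first analyst has studied the true network beforehand and has prepared the best possible rule for correcting its patches. The second analyst knows only the noise rates. At small scales, a rule can express only recurring patterns, and one hopes that the second analyst can learn them. At large scales, a patch reveals its own location, so the first analyst's rule can look up the answer. We seek the scale that separates learning from memorization.

### $k$-path patches and patch rules

Let $G$ be a finite simple graph, and let $A(e)\in\{0,1\}$ indicate whether the node pair $e$ is an edge. We observe a network $Y$ in which, independently, each nonedge is added with probability $p$ and each edge is deleted with probability $q$. The rates are fixed and known, with $0<p+q<1$. Let $C$ be the capacity of this binary channel. (All logarithms are natural.) For example, deleting edges with probability $1/2$ gives $C=\log(5/4)$.

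A *marked path* $\omega=(\mathbf x,a,b)$ consists of a path $\mathbf x=(x_1,\dots,x_k)$ of $Y$ with distinct nodes and two positions with $b-a\ge2$. There are $L=\binom{k-1}{2}$ such *off-chain* pairs of positions. Consecutive pairs are *on-chain*. The *patch* $Y_\omega$ lists the marks and the $L$ off-chain adjacencies in $Y$, but not the names of the nodes. Let $\mu_Y$ be the uniform distribution on marked paths, and let $\pi_Y$ be the resulting distribution of the marked pair $e(\omega)=\{x_a,x_b\}$.

A *patch rule* is any function $\varphi$ from patches to $[0,1]$. Its reconstruction is
$$\hat A_\varphi(e)=\mathbb E_{\omega\sim\mu_Y}[\varphi(Y_\omega)\mid e(\omega)=e].$$
A dictionary gives a patch rule, which outputs the marked entry of the fitted patch, capped at 1. Apart from the cap, $\hat A_\varphi$ is then the limiting output of the denoising variant of NDR with uniform path sampling [1].

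Fix a loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ that is Lipschitz in its first argument, with $\ell(0,0)=\ell(1,1)=0$ and $\ell(s,0)+\ell(s,1)>0$ for all $s$. The *risk* of a reconstruction $f$ is
$$R(f)=\mathbb E\sum_e\pi_Y(e)\,\ell(f(e),A(e)).$$
Absolute loss gives the off-chain version of the weighted $L_1$ error in [1]. Other examples are squared loss and *ramp loss*, which is the classification error after thresholding at a uniformly random point of a fixed interval.

A *blind denoiser* is a possibly randomized function of $Y$. For a class $\mathcal G$ of networks, the cost of lacking clean data is
$$\Delta_k(\mathcal G)=\inf_{\hat f\text{ blind}}\ \sup_{G\in\mathcal G}\Big[R(\hat f)-\inf_\varphi R(\hat A_\varphi)\Big].$$
The rule $\varphi$ may depend on $G$. In our asymptotic statements, $\varepsilon\in(0,1)$ is fixed, $k\to\infty$, and the parameters of the class are arbitrary functions of $k$. The constant $c_0>0$ depends only on $p$, $q$, and $\ell$.

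### The critical scale for arbitrary networks

**Theorem 1.** *Let $p>0$, and let $\mathcal G$ consist of all networks with at least $n$ nodes.*

**(i)** *If $k\le(1-\varepsilon)(\log n)/C$, then $\Delta_k(\mathcal G)\le o(1)$.*

**(ii)** *If $k\ge(1+\varepsilon)(\log n)/C$, then $\Delta_k(\mathcal G)\ge c_0\varepsilon^2-o(1)$.*

Near this threshold, a rule is a table with $n^{\Theta(\log n)}$ entries, whereas an $n$-node network supplies fewer than $n^2$ bits. An argument that counts patterns stops at $k=O(\sqrt{\log n})$.

We go further by freezing the $k-2$ unmarked nodes of a path. The rule then becomes a matrix whose rows and columns are the candidates for the two marked nodes. It sees each candidate through about $k$ noisy bits. After one averages over the noise, this matrix has approximate rank at most $e^{(C+o(1))k}$. When there are many more candidates than this, a nuclear-norm estimate competes with all rules at once.

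### The critical scale for sparse networks

Under edge deletions, a sparse network remains sparse, and sampled paths can concentrate on a small part of it. Two parameters then replace $n$.

- A network has *size at least $m$* if, with probability at least $1-k^{-3}$, $Y$ has a $k$-path and the sampled pair satisfies $\pi_Y(e(\omega))\le1/m$.
- A *substitute* for $x_i$ is a node (possibly $x_i$ itself) that gives a $k$-path of $Y$ when placed in position $i$. A network has *redundancy at least $d$* if, with probability at least $1-k^{-3}$, $Y$ has a $k$-path and every node of the sampled path has at least $d$ substitutes.

Redundancy essentially counts the common neighbors of nodes that are two steps apart on a typical path. Let $\mathcal G_k(m,d)$ be the class of networks with both properties, and define
$$k_*(m,d)=\max\left\{\frac{\log d}{C},\ \sqrt{\frac{2\log m}{C}}\right\}.$$

**Theorem 2.** *Let $m,d\ge1$.*

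**(i)** *If $k\le(1-\varepsilon)k_*(m,d)$, then $\Delta_k(\mathcal G_k(m,d))\le o(1)$.*

**(ii)** *If $p=0$ and $k\ge(1+\varepsilon)k_*(m,d)$, then $\Delta_k(\mathcal G_k(m,d))\ge c_0\varepsilon^2-o(1)$.*

In the converses of Theorems 1 and 2, the rule that is trained on the true network has vanishing risk.

### Efficient denoising and the role of low rank

**Theorem 3.** *For absolute loss, the bounds in Theorems 1(i) and 2(i) are attained by randomized algorithms whose running time is polynomial in the number of nodes. The exponent depends on $p$ and $q$.*

Our last result concerns dictionaries specifically.

**Theorem 4.** **(i)** *Let $k\ge3$ and $m,r,b_0\ge1$, and fix the regularization in NDR. There is a blind denoiser whose risk on every network exceeds that of the best dictionary with $r$ motifs and $b_0$-bit entries by at most*
$$O\Big(\mathbb P\big(\pi_Y(e(\omega))>1/m\big)+(b_0rk^4/m)^{1/3}\Big).$$

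**(ii)** *Take the ramp loss on $[p,1-q]$, and restrict $\varphi$ in the definition of $\Delta_k$ to unregularized dictionary rules with any number of motifs. There is a constant $K=K(p,q)$ such that Theorems 1(ii) and 2(ii) hold, with lower bound $c_0-o(1)$, when $K$ replaces $1+\varepsilon$.*

Thus, dictionaries of unrestricted rank can memorize a network at logarithmic scales. Dictionaries of rank $r$ gain asymptotically nothing from clean data on networks of size $m\gg b_0rk^4$.

### Conclusions and outlook

Below the critical scale, anything that patch averaging achieves with clean training data is also achievable without it. Moreover, below the scale $(\log d)/C$, every patch rule is approximately an average of low-rank matrices on blocks of node pairs. Mesoscale denoising and low-rank matrix estimation are therefore closely related, even when the whole network has no low-dimensional embedding. It remains open to find the sharp constant for dictionary rules and efficient algorithms for general losses.

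### Limitations and further discussion

First, our denoisers are new procedures, and we do not prove that NDL itself attains our bounds. Second, we treat uniform path sampling and independent noise. We do not cover the approximate pivot chain, the structured anomalies of [1], or hard thresholding without a margin. Third, our risk weights off-chain pairs, so it says little about false edges that appear only on-chain. Fourth, the converses are worst-case statements, and the thresholds are asymptotic. We make no numerical prediction at the scale $k=21$ of [1].

## Methods

### Overview of our approach

Paths are sampled from the corrupted network, so the noise affects which patches one sees. We show that this bias costs at most $k-1$ nats per path in every network. We then split the observation into two parts, which lets us select a reconstruction from any class of low complexity. We construct one such class by the matrix factorization above and another by compressing rules with random codebooks. For the converses, we build networks in which 'landmark' nodes give every other node a noisy address.

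### A comparison with prior research

The closest predecessor of our benchmark is universal discrete denoising [4], which competes with sliding-window rules on an arbitrary sequence. Its analysis counts contexts and permits windows with logarithmically many symbols. Lower bounds for that problem appear in [5]. Our patches can have quadratically more symbols, their locations depend on the noise, and their predictions are averaged before one applies the loss.

Spectral network estimators [6, 7] have guarantees in terms of the spectrum or structure of the true matrix. Zhang and Chen [8] showed that local subgraphs approximate many global link-prediction heuristics, and a recent preprint [9] gives generalization bounds for stable link predictors. We know of no earlier comparison with all patch rules on an arbitrary network.

Several of our tools adapt known ideas.

- Our splitting step is a sparsity-preserving form of data fission [10, 11] and is related to edge cross-validation [12].
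- The factorization resembles norm bounds in communication complexity [13].
- The codebooks come from soft covering and channel simulation [14–16].
- Our online algorithm combines exponentiated-gradient mixture fitting [17] with the channel inversion of [4]. Its analysis uses a conditioning argument as in [18].
- The converse uses landmark labeling [19] and typicality matching [20].

# Supplementary Information

## A. Notation and overview of the proofs

Write $\Pi(y\mid\alpha)$ for the probability that a clean bit or string $\alpha$ is observed as $y$. Put $\kappa=(1-p-q)/2$. A binary channel is *admissible* if its error rates sum to at most $1-\kappa$ and its capacity is at most $C$.

Constants $c>0$ and the symbols $O$ and $o$ can depend on fixed parameters, but never on $G$ or $\varphi$. If $Y$ has no $k$-path, then $\mu_Y$ and $\pi_Y$ are zero measures. Reconstructions equal 0 on pairs of weight 0.

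For an admissible channel, the capacity-achieving output law $Q$ satisfies $D(\Pi(\cdot\mid\alpha)\|Q)\le C\le\log2$ for both bits $\alpha$ [21]. Each output has probability at least $\kappa$ under some input, so $Q(0),Q(1)\ge4^{-1/\kappa}$. Hence $\log(\Pi/Q)$ is bounded above and has bounded variance. Extend $Q$ to strings as a product. For $\alpha\in\{0,1\}^j$, $j\le T$, and $0<\zeta\le1$, Bernstein's inequality gives
$$\Pi\big(\{y:\Pi(y\mid\alpha)>e^{Cj+\zeta T}Q(y)\}\mid\alpha\big)\le e^{-c\zeta^2T}.\tag{1}$$

We use tensorization of entropy, McDiarmid's inequality, symmetrization, and contraction [22]. We also use Massart's bound: for independent uniform signs $\varsigma_i$ and a finite set $S$ of vectors,
$$\mathbb E\max_{v\in S}\sum_i\varsigma_iv_i\le\max_{v\in S}\|v\|_2\sqrt{2\log|S|}.$$

Put $\gamma=\varepsilon C$. The hypothesis of Theorem 2(i) implies at least one of the inequalities
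$$\log d\ge(C+\gamma)k,\tag{2}$$
$$\log m\ge(C+\gamma)k^2/2.\tag{3}$$
Appendix B develops common tools. Appendices C and D treat (2) and (3), respectively. Appendix E gives the efficient algorithms, and Appendix F proves the converses.

## B. Sampling and validation in a corrupted network

### B.1. The bias of path sampling

Draw $e\sim\pi_Y$ and then $t$ independent uniform marked paths with marked pair $e$. Call the tuple $\boldsymbol\omega$, and let $\mathrm{On}(\boldsymbol\omega)$ be its set of on-chain node pairs. Let $\mathbb P_{\boldsymbol\omega}$ be the product law of $Y$ that is conditioned only on the presence of these pairs.

**Proposition B.1.** *For every network and channel,*
$$\sum_{\boldsymbol\omega}\mathbb P(\boldsymbol\omega)\,D\big(\mathrm{Law}(Y\mid\boldsymbol\omega)\,\|\,\mathbb P_{\boldsymbol\omega}\big)\le t(k-1).$$
*Consequently, if $\mathbb P_{\boldsymbol\omega}(E_{\boldsymbol\omega})\le e^{-\lambda}$ for every $\boldsymbol\omega$, then $\mathbb P(Y\in E_{\boldsymbol\omega})\le tk/\lambda$ for the sampled tuple.*

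*Proof.* Let $Z$ count the marked paths of $Y$, and let $Z_e$ count those with marked pair $e$. Given $Y$, the probability of $\boldsymbol\omega$ is
$$w_{\boldsymbol\omega}(Y)=\mathbf 1\{\mathrm{On}(\boldsymbol\omega)\subseteq Y\}\big/\big(ZZ_e^{t-1}\big).\tag{4}$$
Write $\mathrm{Ent}(w)=\mathbb E[w\log(w/\mathbb Ew)]$. The summand for $\boldsymbol\omega$ equals $\mathbb P(\mathrm{On}(\boldsymbol\omega)\subseteq Y)$ times the entropy of $w_{\boldsymbol\omega}$ under $\mathbb P_{\boldsymbol\omega}$. By tensorization, it is at most $\sum_{j\notin\mathrm{On}(\boldsymbol\omega)}\mathbb E\,\mathrm{Ent}_j(w_{\boldsymbol\omega})$, where $\mathrm{Ent}_j$ involves only the node pair $j$.

Let $\rho_j=\mathbb P(Y(j)=1)$, and let superscripts 0 and 1 specify the value of $Y(j)$. For $j\notin\mathrm{On}(\boldsymbol\omega)$, equation (4) gives $w^1\le w^0$. Taking $s=w^0$ in the inequality $\mathrm{Ent}(w)\le\mathbb E[w\log(w/s)-w+s]$ yields $\mathrm{Ent}_j(w)\le\rho_j(w^0-w^1)$.

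Because $\sum_{\boldsymbol\omega}w^0_{\boldsymbol\omega}\le\sum_{\boldsymbol\omega}w^1_{\boldsymbol\omega}$,
$$\rho_j\,\mathbb E\sum_{\boldsymbol\omega:\,j\notin\mathrm{On}(\boldsymbol\omega)}(w^0_{\boldsymbol\omega}-w^1_{\boldsymbol\omega})\le\rho_j\,\mathbb E\sum_{\boldsymbol\omega:\,j\in\mathrm{On}(\boldsymbol\omega)}w^1_{\boldsymbol\omega}=\mathbb P(j\in\mathrm{On}(\boldsymbol\omega)).$$
Summing over $j$ proves the first claim. The second follows from the inequality $P(E)\log(1/P'(E))\le D(P\|P')+\log2$. ∎

### B.2. Splitting the observation

Let $0<\delta\le\delta_0$, where $\delta_0$ is a small constant that depends on $\kappa$. Form $Y'$ from $Y$ by independently deleting edges with probability $\delta$ and adding nonedges with probability $\delta p$. By data processing, $Y'$ arises from $G$ through an admissible channel.

Primes denote quantities for $Y'$. Let $\mathcal P$ and $\mathcal P'$ be the two sets of $k$-paths. With $0/0=0$, put
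$$\tau_0=|\mathcal P\setminus\mathcal P'|/|\mathcal P|+|\mathcal P'\setminus\mathcal P|/|\mathcal P'|.$$

**Proposition B.2.** **(i)** *From $(Y,Y')$, one can compute variables $\tilde A(e)$ that, given $Y'$, are independent and have mean $A(e)$, magnitude $O(1/\delta)$, and variance $O(1/\delta)$.*

**(ii)** *We have $\|\mu_Y-\mu_{Y'}\|_1\le2\tau_0$ and $\mathbb E\tau_0=O(k\delta)$. The risks of any patch rule on $Y$ and on $Y'$ differ by $O(k^2\delta)$.*

**(iii)** *Let $\mathcal F$ be a compact class of reconstructions that is determined by $Y'$. Let $\hat f\in\mathcal F$ minimize*
$$\sum_e\pi'(e)\big[\tilde A(e)\ell(f(e),1)+(1-\tilde A(e))\ell(f(e),0)\big].\tag{5}$$
*With $\xi_e=\varsigma_e(\tilde A(e)-A(e))$, we have*
$$R(\hat f)\le\mathbb E\min_{f\in\mathcal F}\sum_e\pi'(e)\ell(f(e),A(e))+O\Big(k\delta+\mathbb E\sup_{f\in\mathcal F}\sum_e\pi'(e)\xi_ef(e)\Big).$$

*Proof.* (i) If $p=0$ and $Y'(e)=1$, take $\tilde A(e)=1$. Otherwise, let $r_\alpha$ be the probability that $Y(e)\ne Y'(e)$, given $Y'(e)$, when $A(e)=\alpha$. The odds $r_\alpha/(1-r_\alpha)$ are as follows.

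| | $\alpha=0$ | $\alpha=1$ |
|---|---|---|
| $Y'(e)=0$ | $\frac{\delta}{1-\delta p}\cdot\frac p{1-p}$ | $\frac{\delta}{1-\delta p}\cdot\frac{1-q}q$ |
| $Y'(e)=1$ | $\frac{\delta p}{1-\delta}\cdot\frac{1-p}p$ | $\frac{\delta p}{1-\delta}\cdot\frac q{1-q}$ |

In each row, the larger entry is at least $\kappa\delta$, the smaller is $O(\delta)$, and their ratio is at most $1-\kappa$. The corresponding probabilities $r_+>r_-$ therefore satisfy $r_+\ge\kappa\delta/2$ and $r_+-r_-\ge\kappa r_+(1-r_-)\ge\kappa r_+/2$. Take
$$\tilde A(e)=\big(\mathbf 1\{Y(e)\ne Y'(e)\}-r_0\big)/(r_1-r_0).$$

(ii) The first inequality holds for uniform measures on any two sets. Given either network, each of its edges is absent from the other with probability at most $2\delta$. Hence $\mathbb E\tau_0=O(k\delta)$.

Let $\nu$ and $\nu'$ be the joint laws of the marked pair and the patch in the two networks. A patch of $Y$ changes with probability at most $L\delta$, so $\mathbb E\|\nu-\nu'\|_1=O(k^2\delta)$. Finally,
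$$\sum_e\pi|\hat A_\varphi-\hat A'_\varphi|\le\|\pi\hat A_\varphi-\pi'\hat A'_\varphi\|_1+\|\pi-\pi'\|_1\le2\|\nu-\nu'\|_1,$$
and the loss is bounded and Lipschitz.

(iii) The objective (5) differs from the true $\pi'$-weighted loss by $\sum_e\pi'(e)(\tilde A(e)-A(e))\psi(f(e))$, where $\psi=\ell(\cdot,1)-\ell(\cdot,0)$ is Lipschitz. Given $Y'$, this difference has mean 0 at a minimizer of the true loss. At $\hat f$, bound its negative by the supremum over $\mathcal F$, symmetrize, and remove $\psi$ by contraction. Replacing $\pi'$ by $\pi$ costs $O(k\delta)$. ∎

**Corollary B.3.** *For any $m\ge1$ and any finite list $\Phi$ of at least two rules, some blind denoiser satisfies, on every network,*
$$R(\hat f)\le\min_{\varphi\in\Phi}R(\hat A_\varphi)+O\Big(\mathbb P\big(\pi_Y(e(\omega))>1/m\big)+(k^2\log|\Phi|/m)^{1/3}\Big).$$

*Proof.* Take $\mathcal F=\{\hat A'_\varphi\mathbf 1\{\pi'\le2/m\}:\varphi\in\Phi\}$. Each discarded pair has $\pi>1/m$ or $\pi'>2\pi$. The $\pi'$-mass of these pairs is thus at most $\pi\{\pi>1/m\}+3\|\pi-\pi'\|_1$.

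By Massart's bound, the expected supremum in Proposition B.2(iii) is $O(\sqrt{\log|\Phi|/(\delta m)})$. Balance this against $k^2\delta$ by taking $\delta=(\log|\Phi|/(k^4m))^{1/3}$. If this value exceeds $\delta_0$, the claim is trivial. ∎

*Proof of Theorem 4(i).* There are at most $2^{b_0rk^2}$ dictionaries. Apply Corollary B.3. ∎

## C. Networks with large redundancy

A *frame* $z$ is a marked path with its two marked nodes removed. Its *anchors* are the at most four nodes next to the vacant positions. Let $U_z$ be the set of nodes outside the frame that are adjacent to the anchors of position $a$, and define $V_z$ likewise for $b$. Given $Y$ and $z$, the pair $(x_a,x_b)$ is uniform on
$$\mathcal B_z=\{(u,v)\in U_z\times V_z:u\ne v\}.$$
Call $z$ *large* if $|U_z|,|V_z|\ge d$.

Put $B=e^{(C+\gamma/2)k}$. Let $\mathcal F_d(Y)$ consist of the reconstructions
$$f(e)=\mathbb E_{\omega\sim\mu_Y}\big[F_z^{Y(e)}(x_a,x_b)\mid e(\omega)=e\big],$$
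where the matrices $F_z^0,F_z^1\in[0,1]^{U_z\times V_z}$ vanish unless $z$ is large, and their nuclear norms satisfy
$$\|F_z^\iota\|_*\le\sqrt{B|U_z||V_z|},\qquad\iota\in\{0,1\}.\tag{6}$$

**Proposition C.1.** *Consider an admissible channel and $d\ge k^5$. Let $\tau$ be the probability that some node of the sampled path has fewer than $d$ substitutes. For every rule $\varphi$, there is an $f\in\mathcal F_d(Y)$, depending on $G$ and $Y$, with*
$$\mathbb E\sum_e\pi_Y(e)|\hat A_\varphi(e)-f(e)|=O(\sqrt\tau)+o(1).$$

*Proof.* Fix a frame $z$, and abbreviate $U=U_z$ and $V=V_z$. A node pair is *free* if it joins a non-anchor frame node to a node outside the frame. Free pairs do not affect $U$ or $V$.

For $u$ outside the frame, let $y_u\in\{0,1\}^{k-2}$ list its observed adjacencies to the frame. Let $P_u$ be the law of $y_u$ when its free entries are redrawn from the channel and its anchor entries are kept. We can write $\varphi(Y_\omega)=\varphi_z^\iota(y_u,y_v)$, where $(u,v)=(x_a,x_b)$ and $\iota=Y(\{u,v\})$. The function $\varphi_z^\iota$ depends on $Y$ only through pairs inside the frame. Define
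$$\bar F_z^\iota(u,v)=\sum_{y,y'}P_u(y)\,\varphi_z^\iota(y,y')\,P_v(y').$$

*Step 1: Factorization.* Let $\tilde Q$ be the product law that is uniform on anchor entries and equals $Q$ on the other entries. Put $\tilde P_v=P_v\mathbf 1\{P_v\le B\tilde Q\}$. By (1), this truncation removes mass $o(1)$. Replacing $P_v$ by $\tilde P_v$ therefore gives a matrix $F_z^\iota$ with entries in $[0,1]$ that is entrywise within $o(1)$ of $\bar F_z^\iota$.

Let $\bar P=|U|^{-1}\sum_{u\in U}P_u$. Then $F_z^\iota=X_1X_2X_3$, where
$$X_1(u,y)=\frac{P_u(y)}{\sqrt{\bar P(y)}},\quad X_2(y,y')=\sqrt{\bar P(y)\tilde Q(y')}\,\varphi_z^\iota(y,y'),\quad X_3(y',v)=\frac{\tilde P_v(y')}{\sqrt{\tilde Q(y')}}.$$
For any vector $g$, Jensen's inequality gives
$$\|X_1g\|_2^2\le\sum_{u,y}P_u(y)g(y)^2/\bar P(y)\le|U|\,\|g\|_2^2.$$
Also, $\|X_2\|_F\le1$ and $\|X_3\|_F^2\le B|V|$. The inequality $\|X_1X_2X_3\|_*\le\|X_1\|_{\rm op}\|X_2\|_F\|X_3\|_F$ proves (6). We use these matrices on large frames to define $f$. The other frames have probability at most $\tau$.

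*Step 2: Removing overlaps.* Put $D(\omega)=\varphi(Y_\omega)-\bar F_z^{Y(e(\omega))}(x_a,x_b)\in[-1,1]$. This quantity depends on $Y$ only through pairs of nodes of $\omega$. Let $g(e)$ be its mean over the marked paths at $e$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\mathbb E\sum_e\pi_Y(e)g(e)^2=\mathbb E[D(\omega)g(e(\omega))]=O(\tau+1/k).\tag{7}$$

Let $g_z(e)$ be the mean of $D$ over the marked paths at $e$ that avoid all nodes of $z$, or 0 if there are none. Draw a second marked path $\omega'$ at $e(\omega)$. Its marginal law is $\mu_Y$, and its marked nodes lie outside $z$. Given $Y$, $\omega$, and the rest of $\omega'$, each unmarked node of $\omega'$ is uniform among its substitutes. Hence $\omega'$ meets $z$ with probability at most $\tau+k^2/d$. Replacing $g$ by $g_z$ in the middle expression of (7) therefore costs at most $2(\tau+k^2/d)$.

*Step 3: Concentration.* After this replacement, the expression equals $\mathbb ET_z$, where
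$$T_z=\frac1{|\mathcal B_z|}\sum_{(u,v)\in\mathcal B_z}D(z,u,v)\,g_z(\{u,v\}).$$
Work under $\mathbb P_\omega$ and condition on all non-free pairs. This fixes $U$, $V$, $g_z$, and $\bar F_z^\iota$. The rows $y_u$ are independent with laws $P_u$, so $T_z$ has mean 0.

If $z$ is large, changing one row $y_u$ changes $T_z$ by at most $2\cdot\mathbf 1_U(u)/|U|+2\cdot\mathbf 1_V(u)/|V|$. The squares of these bounds sum to at most $16/d$. McDiarmid's inequality gives
$$\mathbb P_\omega(z\text{ is large and }|T_z|>1/k)\le2e^{-d/(8k^2)}.$$
By Proposition B.1, this event has probability $O(k^{-2})$ for the sampled path. Because $|T_z|\le1$, we obtain (7). ∎

*Proof of Theorem 2(i) under (2).* Split $Y$ with $\delta=k^{-3}$. We first check that $Y'$ inherits redundancy $d/2$.

Fix a position and group paths by their other $k-1$ nodes. Suppose that a group has at least $d$ members in $\mathcal P$ and fewer than $d/2$ in $\mathcal P'$. It then has more members in $\mathcal P\setminus\mathcal P'$ than in $\mathcal P'$. When $\tau_0\le1/2$, all such groups together contain at most $|\mathcal P\setminus\mathcal P'|\le2\tau_0|\mathcal P'|$ paths of $Y'$. Summing over positions and using Proposition B.2(ii), the sampled path of $Y'$ has a node with fewer than $d/2$ substitutes with probability $O(1/k)$.

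By Propositions B.2(ii) and C.1, the class $\mathcal F=\mathcal F_{d/2}(Y')$ contains a reconstruction whose expected $\pi'$-weighted loss is at most $\inf_\varphi R(\hat A_\varphi)+o(1)$.

It remains to bound the supremum in Proposition B.2(iii). For a large frame, let $\Xi_z^\iota$ be the $U_z\times V_z$ matrix with entries $\xi_{\{u,v\}}\mathbf 1\{u\ne v,\ Y'(\{u,v\})=\iota\}$. After we order the nodes, its parts with $u<v$ and with $u>v$ each have independent centered entries of magnitude $O(1/\delta)$. Its expected operator norm is therefore $O((\sqrt{|U_z|}+\sqrt{|V_z|})/\delta)$ [23, Thm. 4.4.5].

The sum $\sum_e\pi'(e)\xi_ef(e)$ is the $\mu_{Y'}$-average over frames of $|\mathcal B_z|^{-1}\sum_\iota\langle\Xi_z^\iota,F_z^\iota\rangle$. By (6) and trace duality, its expected supremum is
$$O\big(\delta^{-1}\sqrt{B/d}\big)=O(k^3e^{-\gamma k/4})=o(1).\qquad∎$$

*Proof of Theorem 1(i).* Every pair is present in $Y$ with probability at least $p$. In a network with $n'\ge n$ nodes, any two nodes thus have at least $p^2n'/2$ common neighbors, except with probability $n'^2e^{-cn'}$. For large $k$, the redundancy is at least $p^2n/3$. Hence (2) holds with $\gamma/2$ in place of $\gamma$. ∎

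## D. Networks with large size

Without redundancy, the paths through a pair can overlap heavily, and their average need not concentrate. We instead show that one short list of rules serves every network.

**Proposition D.1.** *Fix an integer $t\ge1$. For large $k$, there is a list $\Phi$ of rules, independent of $G$, such that $\log|\Phi|\le\exp(Ck^2/2+\gamma k^2/3)$ and every network satisfies*
$$\min_{\varphi\in\Phi}R(\hat A_\varphi)\le\inf_\varphi R(\hat A_\varphi)+c_\ell t^{-1/2}+o(1).$$
*The constant $c_\ell$ depends only on $\ell$.*

*Proof.* Restrict rules to values in $\{0,1/t,\dots,1\}$, and replace $\hat A_\varphi(e)$ by the mean of $\varphi$ over the $t$ paths in Proposition B.1. These changes account for the term $c_\ell t^{-1/2}$. Call the resulting risk $R_t(\varphi)$.

*Step 1: Scenarios.* The *layout* of $\boldsymbol\omega$ records its marks and which of its $tk$ positions hold the same node. There are $e^{O(k\log k)}$ layouts. Let $J$ be the set of pairs outside $\mathrm{On}(\boldsymbol\omega)$ that lie within the node set of some path. It contains the marked pair $e$. The layout and $y=Y|_J$ determine all $t$ patches. Put $\alpha=A|_J$.

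Condition on $\boldsymbol\omega$ and on $Y$ outside $J$. By (4), the law of $y$ is
$$P(y)=\Pi(y\mid\alpha)\big/\big(Z(y)Z_e(y)^{t-1}\big),\tag{8}$$
where we absorb the normalization into $Z$. The functions $Z$ and $Z_e$ are positive on $\{0,1\}^J$ and are multilinear polynomials of degree less than $k$.

A *scenario* $\mathsf s$ consists of the layout, $\alpha$, and $P$. Let $H_{\mathsf s}(\varphi)$ be the expected loss under $P$, and let it be 0 if no path exists. Then $R_t(\varphi)=\mathbb EH_{\mathsf s}(\varphi)$.

*Step 2: A few scenarios suffice.* Let $M=\lceil\exp(Ck^2/2+\gamma k^2/4)\rceil$. We claim that independent copies of $\mathsf s$ satisfy
$$\mathbb E\sup_\varphi\Big|\frac1M\sum_{i=1}^MH_{\mathsf s_i}(\varphi)-R_t(\varphi)\Big|=o(1).\tag{9}$$

For each nonempty $S\subseteq\{1,\dots,t\}$, let $J_S$ contain the pairs in $J$ that lie within exactly the paths indexed by $S$. Put
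$$\zeta=\frac{\gamma}{8(2^t+2)},\qquad N_S=\big\lceil e^{C|J_S|+\zeta k^2}\big\rceil.$$
Call $y$ *good* if $P(y)\le e^{\zeta k^2}\Pi(y\mid\alpha)$ and $\Pi(y_S\mid\alpha_S)\le N_SQ(y_S)$ for all $S$. By Markov's inequality and (1), the other strings have $\Pi$-probability at most $e^{-ck^2}$. By Proposition B.1, their expected $P$-probability is $o(1)$. We may therefore replace $H_{\mathsf s}$ by its restriction $\tilde H_{\mathsf s}$ to good strings.

For every layout and every $S$, draw a codebook of $N_S$ independent words from $Q$ on $J_S$. Choosing one word for each $S$ produces a string $y$. Let $H^{\rm code}_{\mathsf s}(\varphi)$ be the average, over all such choices, of the loss at $y$ times $\mathbf 1\{y\text{ is good}\}P(y)/Q(y)$. Its mean over the codebooks is $\tilde H_{\mathsf s}(\varphi)$. Moreover,
$$0\le H^{\rm code}_{\mathsf s}(\varphi)\le W_{\mathsf s}:=e^{\zeta k^2}\prod_S\bar g_S,$$
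where $\bar g_S$ is the codebook average of $(\Pi/Q)\mathbf 1\{\Pi/Q\le N_S\}$. Each term of this average has mean at most 1 and second moment at most $N_S$. Thus $\mathbb E\bar g_S^2\le2$ and $\mathbb EW_{\mathsf s}^2=O(e^{2\zeta k^2})$.

The $j$th patch involves only the sets $J_S$ with $j\in S$, and their total size is at most $k^2/2$. For fixed codebooks, all of the functions $H^{\rm code}_{\mathsf s}$ therefore depend only on the values of $\varphi$ at
$$K_0\le\exp\big(Ck^2/2+2^t\zeta k^2+O(k\log k)\big)$$
patches. There are at most $(t+1)^{K_0}$ assignments of these values. Symmetrize (9), move the expectation over codebooks outside the supremum, and apply Massart's bound. The result is $O(\sqrt{K_0e^{2\zeta k^2}/M})=o(1)$, which proves (9).

*Step 3: Scenarios have short descriptions.* We use Warren's bound [24] in the following form [25]: $s\ge D$ real polynomials of degree at most $t$ in $D$ variables have at most $(8ets/D)^D$ sign patterns in $\{-,0,+\}^s$.

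Fix a layout and $\alpha$. The laws of the form (8) have $D=e^{O(k\log k)}$ real coefficients. Put $\vartheta=2^{-|J|}/k$, and consider
$$\Pi(y\mid\alpha)-i\vartheta Z(y)Z_e(y)^{t-1},\qquad y\in\{0,1\}^J,\quad i=0,\dots,1/\vartheta.$$
These are $e^{O(k^2)}$ polynomials of degree at most $t$ in the coefficients, and their signs determine $P$ to within $1/k$ in $L_1$. Choose one law for each sign pattern that occurs. This gives $\exp(e^{O(k\log k)})$ representative scenarios, which do not depend on $G$ and approximate every $H_{\mathsf s}$ uniformly to within $1/k$.

For each $M$-tuple of representatives, put into $\Phi$ a rule that minimizes their mean loss. Then $\log|\Phi|\le Me^{O(k\log k)}$. By (9), for each $G$, some tuple approximates $R_t$ uniformly to within $o(1)$. Its rule minimizes $R_t$ to within $o(1)$. ∎

*Proof of Theorem 2(i) under (3).* Apply Corollary B.3 to this list. It gives $\limsup\Delta_k\le c_\ell t^{-1/2}$ for every $t$. ∎

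## E. Polynomial-time algorithms

We now prove Theorem 3. Let $n$ be the actual number of nodes. Because $d\le n$ and $m\le n^2$, inequality (2) gives $k=O(\log n)$, and (3) gives $k^2=O(\log n)$.

Color coding approximately counts $k$-paths with prescribed nodes in prescribed positions in time $2^{O(k)}n^{O(1)}$ [26, 27]. By self-reducibility, one can sample marked paths, with or without a prescribed marked pair, to inverse-polynomial accuracy in total variation. We therefore treat sampling as exact. Absolute loss is affine in the prediction, so we can also replace the average at each pair by a single sample without changing the risk.

### E.1. Large redundancy

Under (2), the objective (5) is linear and separates over frames. To predict a pair $e$, sample one marked path of $Y'$ at $e$. Solve the problem for its frame to accuracy $1/k$, and output the relevant entry. With constraint (6), this is a semidefinite program of polynomial size. Appendix C gives the risk bound, which also covers Theorem 1(i).

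### E.2. Large size

Assume (3). The set $\mathcal Y$ of patches has size $L2^L=n^{O(1)}$. For a clean patch $\alpha\in\mathcal Y$, let $\Pi(\cdot\mid\alpha)$ keep the marks and corrupt the entries. Let $Q_*$ have uniform marks and independent entries with law $Q$. Put
$$B_1=e^{(C+\gamma/4)k^2/2},\qquad M=\lceil e^{(C+\gamma/2)k^2/2}\rceil,\qquad g_\alpha=\Pi(\cdot\mid\alpha)\mathbf 1\{\Pi(\cdot\mid\alpha)\le B_1Q_*\}.$$
By (1), each $g_\alpha$ has mass $1-o(1)$.

Under any mixture of the laws $\Pi(\cdot\mid\alpha)$, the observed marked entry depends on the rest of the patch only through the clean marked entry. Inverting the $2\times2$ channel matrix therefore gives a fixed linear map $\mathsf T$ that takes the law of a patch to its joint law with the clean marked entry. The $L_1$ operator norm of $\mathsf T$ is $O(1/\kappa)$.

> **Algorithm (online patch-mixture learning).** Let $w_1$ be uniform on $\mathcal Y$, and put $\lambda=1/(k^2B_1)$.
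>
> 1. For $i=1,\dots,M$, set $f_i=\sum_\alpha w_i(\alpha)g_\alpha+Q_*/k$, sample a patch $y$ from $Y$, and set $w_{i+1}(\alpha)\propto w_i(\alpha)\exp(\lambda g_\alpha(y)/f_i(y))$.
> 2. Choose $i$ uniformly. Reconstruct with the rule $\varphi_i$ that selects the clean bit with the larger value under $\mathsf Tf_i$.

For the analysis, let $y_1,y_2,\dots$ be patches that are sampled independently given $Y$, with clean versions $\alpha_1,\alpha_2,\dots$. If $Y$ has no $k$-path, use a fixed patch. This event has probability at most $k^{-3}$.

*Step 1: Each patch has nearly fresh noise.* We claim that, uniformly for $r\le k^3M$, redrawing $y_r$ from $\Pi(\cdot\mid\alpha_r)$ changes the law of $(y_1,\dots,y_{r-1},\alpha_r,y_r)$ by $o(1)$ in total variation.

Let $J$ contain the off-chain pairs of the $r$th path that lie within no earlier path. Given $Y$, a pair $j$ is off-chain in the $r$th path with probability $L\pi_Y(j)$. Hence $J$ omits an off-chain pair with probability at most $Lk^{-3}+Lrk^2/m=o(1)$.

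Given $Y$, a valid $r$-tuple of marked paths has probability $w=Z^{-r}$. Let $\mathbb E_J$ average over $Y|_J$. Redrawing $Y|_J$ changes the joint law of the tuple and $Y$, in $L_1$, by
$$\sum_{\rm tuples}\mathbb E|w-\mathbb E_Jw|\le\sum_{\rm tuples}\sum_{j\in J}\mathbb E|w-\mathbb E_jw|.$$
Let $\chi_j$ be the fraction of paths that use $j$ when $Y(j)$ is set to 1. Let $\pi^0(j)$ be the weight of $j$ when $Y(j)$ is set to 0. For $j\in J$, we have $w^1=w^0(1-\chi_j)^r$. The last display is therefore at most
$$2L\sum_j\rho_j(1-\rho_j)\,\mathbb E\big[\pi^0(j)\min\{1,r\chi_j\}\big].$$
The terms with $\pi^0(j)\le1/m$ contribute at most $2Lrk/m$, because $\sum_j\rho_j\mathbb E\chi_j\le k-1$. The others contribute at most $2L\,\mathbb P(\pi_Y(e(\omega))>1/m)\le1/k$. This proves the claim.

*Step 2: Conditioning.* The entropies $H_r=H(y_{r+1}\mid y_1,\dots,y_r)$ are nonincreasing by exchangeability, and they are at most $k^2$. Some $r_0\le(k^3-1)M$ thus satisfies $H_{r_0}-H_{r_0+M}\le1/k$. By exchangeability, we may suppose that the algorithm uses $y_{r_0+1},\dots,y_{r_0+M}$.

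Let $\nu_i$ be the law of $y_{r_0+i}$ given all earlier patches. Then $\mathbb ED(\nu_i\|\nu_1)=H_{r_0}-H_{r_0+i-1}\le1/k$. Define
$$v=\sum_\alpha\mathbb P(\alpha_{r_0+1}=\alpha\mid y_1,\dots,y_{r_0})\,g_\alpha.$$
Pinsker's inequality and Step 1 give $\mathbb E\|\nu_i-v\|_1=o(1)$ uniformly in $i$.

*Step 3: The updates learn $v$.* The ratios $g_\alpha/f_i$ are at most $kB_1$, and their $w_i$-average is at most 1. Each normalizing factor in the update is therefore at most $e^{(1+1/k)\lambda}$. Because $w_{M+1}(\alpha)\le1$, every $\alpha$ satisfies
$$\frac1M\sum_i\frac{g_\alpha(y_{r_0+i})}{f_i(y_{r_0+i})}\le1+\frac1k+\frac{\log|\mathcal Y|}{\lambda M}=1+o(1).$$
The same bound holds for the mixture $v$.

Put $u_i=\min\{\nu_i,v\}$. Taking expectations shows that the mean over $i$ of $\mathbb E\sum_yu_i^2/f_i$ is at most $1+o(1)$. Also, $\mathbb E\sum_yu_i=1-o(1)$ and $\sum_yf_i\le1+1/k$. The mean of $\mathbb E\sum_y(u_i-f_i)^2/f_i$ is therefore $o(1)$. By the Cauchy–Schwarz inequality, so is the mean of $\mathbb E\|f_i-\nu_i\|_1$.

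By Step 1, $\mathsf Tf_i$ is thus within $o(1)$, on average, of the conditional joint law of the next patch and its clean marked entry. The error of $\varphi_i$ is consequently within $o(1)$, on average, of the conditional Bayes error. No fixed rule $\varphi$ has a smaller conditional absolute error than the Bayes error. Given $Y$, the next patch is a fresh sample, so these expected errors are the corresponding risks. This proves Theorem 3. ∎

## F. Lower bounds

### F.1. Networks with landmarks

Let $\rho\in(0,1)$ be the capacity-achieving probability of the input 1. Let $\mathsf J$ be the resulting joint law of a clean bit and its observation, and put $\bar\rho=\rho(1-q)+(1-\rho)p$.

Fix $\theta\in(0,1)$ and $0<\eta\le1/16$. Put $h=\lceil e^{\theta Ck}\rceil$. Put $N=\lceil e^{\theta Ck^2/2}\rceil$ if $p=0$ and $N=1$ if $p>0$. Draw independent Erdős–Rényi graphs $\Gamma_1,\dots,\Gamma_N$ with edge probability $\rho$, each on $h$ *ordinary* vertices and $k^6$ *landmark* vertices. Replace each landmark by $\lceil h/(\eta k^6)\rceil$ mutually nonadjacent copies with the same neighbors. Let $G$ be the disjoint union of the resulting *parts*.

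Each part has $n_0$ nodes, with $h/n_0\to\eta/(1+\eta)$. The *class* of a node is the vertex from which it came. Every path of $Y$ lies in one part.

To define the *planted law*, uniformly choose a part, a sequence of $k$ of its nodes with distinct classes, and marks. Then draw $(G,Y)$ conditional on this sequence being a path of $Y$. Under this law, the off-chain pairs of clean and observed entries are independent with law $\mathsf J$.

**Proposition F.1.** **(i)** *With probability $1-o(1)$, the network $G$ has size at least $Ne^{-O(k)}$ and redundancy at least $cn_0$.*

**(ii)** *The law of $(G,Y,\omega)$ is within $o(1)$ of the planted law in total variation.*

**(iii)** *The risk of every blind denoiser, averaged over $G$, is at least $c_1\eta^2-o(1)$, where $c_1>0$ depends only on $p$, $q$, and $\ell$.*

*Proof.* Call a part *regular* if, in $Y$, all of its degrees are within $n_0/k^2$ of $\bar\rho n_0$ and any two of its nodes have at least $\bar\rho^2n_0/2$ common neighbors. Apart from the classes of the nodes concerned, each such count is a sum of independent contributions from classes of size at most $n_0/k^6$. By Hoeffding's inequality and a union bound over $e^{O(k)}$ counts, a part is irregular with probability at most $e^{-ck^2}$.

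Put $z_0=n_0^k\bar\rho^{k-1}$. A regular part has $(1+O(1/k))z_0$ paths with $k$ nodes, and every part has at most $e^{O(k)}z_0$. Hence
$$\mathbb E\big||\mathcal P|/(Nz_0)-1\big|=o(1).\tag{10}$$

By Markov's inequality, except with probability $e^{-ck^2}$, we have $|\mathcal P|\ge Nz_0/2$ and irregular parts contain at most a fraction $e^{-ck^2}$ of the paths. On this event, $\pi_Y(e)\le2n_0^{k-2}/|\mathcal P|\le e^{O(k)}/N$. In a regular part, every node of every path has at least $\bar\rho^2n_0/2-k$ substitutes. Markov's inequality over $G$ now gives (i).

By (10), replacing the probability $1/|\mathcal P|$ of each path by $1/(Nz_0)$ changes the joint measure by $o(1)$. A sequence with distinct classes is a path with probability $\bar\rho^{k-1}$, and a fraction $1-O(k^{-4})$ of all sequences in a part have distinct classes. The modified measure on these sequences is therefore $1-o(1)$ times the planted law. This proves (ii).

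Because $p+q>0$, some output $y_*$ is possible for both inputs. By (ii), with probability at least $c\eta^2-o(1)$, the marked pair joins two ordinary nodes and has $Y(e)=y_*$. For such a pair, $(A(e),Y(e))$ is independent of all other observed entries. Both values of $A(e)$ thus have posterior probabilities that are bounded below in terms of $p$ and $q$. Because $\min_s[\ell(s,0)+\ell(s,1)]>0$, we obtain (iii). ∎

### F.2. A rule that locates its patch

**Proposition F.2.** *Let $\theta=1-\beta$ and $\eta=\beta/16$. There are rules $\varphi_G$ whose risk, averaged over $G$, is $o(1)$.*

*Proof.* A *candidate* is an injective map $\sigma'$ from $\{1,\dots,k\}$ into one of the graphs $\Gamma_i$ that uses at most $2\eta k$ ordinary vertices. It predicts clean off-chain entries $\alpha'$. For a set $S$ of $s$ positions, let $E(S)$ be the off-chain position pairs that meet $S$. For large $k$,
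$$|E(S)|\ge s(k-s/2-3)\ge sk/3.\tag{11}$$

A candidate *passes* for a patch $y$ if, for every nonempty $S$, the empirical distribution of $(\alpha',y)$ on $E(S)$ is entrywise within $\zeta$ of $\mathsf J$. The rule outputs $\alpha'_{ab}$ if exactly one candidate passes, and 0 otherwise.

We choose $\zeta$ as follows. Put $\Delta_0=\rho(1-q)-\rho\bar\rho>0$, and require $\zeta<\Delta_0/3$. Suppose that the entries of $\alpha'$ on $E(S)$ are independent Bernoulli($\rho$) variables that are independent of $y$. The mutual information of $\mathsf J$ is $C$. By the method of types [21], for sufficiently small $\zeta$ and large $k$,
$$\mathbb P(\sigma'\text{ passes})\le\exp\big(-(1-\beta/8)C|E(S)|\big).\tag{12}$$

Work under the planted law, and let $\sigma$ be the true class map. With probability $1-o(1)$, it is a candidate. By (11) and Hoeffding's inequality, it fails to pass with probability at most $\sum_{s\ge1}k^se^{-csk}=o(1)$. It remains to exclude every other candidate.

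The number of candidates in other parts is at most
$$Nh^{2\eta k}e^{O(k\log k)}\le\exp\big((1-3\beta/4+o(1))Ck^2/2\big).$$
By (12) with $S=\{1,\dots,k\}$, with probability $1-o(1)$, none of them passes.

For a candidate $\sigma'\ne\sigma$ in the true part, let $W$ be the positions at which the two maps differ. Let $S\subseteq W$ be the positions that $\sigma'$ maps outside the image of $\sigma$. Write $w=|W|$ and $s=|S|$. The number of candidates with these two sizes is at most
$$e^{O(w\log k)}h^{\min\{s,2\eta k\}}.\tag{13}$$

We first give a crude bound on the probability of passing. Consider $X=\sum_{ij\in E(W)}\alpha'_{ij}y_{ij}$. Passing requires $X\ge(\rho(1-q)-\zeta)|E(W)|$. Each term has mean $\rho\bar\rho$, unless $\sigma'$ swaps its two positions or maps them to an on-chain pair of $\sigma$. There are at most $3w$ such exceptions.

The sum $X$ is a function of at most $2|E(W)|$ independent variables, each of which consists of an entry of the true graph $\Gamma_i$ and its observation in the patch, if there is one. Each variable affects at most two terms. McDiarmid's inequality and (11) give
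$$\mathbb P(\sigma'\text{ passes})\le e^{-c_2wk},\tag{14}$$
where $c_2>0$ depends only on $p$ and $q$. We distinguish three cases.

- If $s<c_2w/(2C)$, the product of (13) and (14) is at most $e^{-c_2wk/3}$.
- If $s\ge c_2w/(2C)$ and $s\le4\eta k$, the entries of $\alpha'$ on $E(S)$ involve vertices outside the image of $\sigma$, so (12) applies. By (11), the passing probability is at most $e^{-(1-\beta/4-o(1))Csk}$. The count (13) is at most $e^{(1-\beta+o(1))Csk}$.
- If $s\ge c_2w/(2C)$ and $s>4\eta k$, then (12) gives a probability of at most $e^{-(1-\beta/8-o(1))Csk/2}$. The count (13) is at most $e^{(1-\beta+o(1))Csk/2}$.

In each case, the expected number of passing candidates is at most $e^{-ck}$. There are $O(k^2)$ choices of $(w,s)$, so $\varphi_G(Y_\omega)=A(e(\omega))$ with probability $1-o(1)$. Proposition F.1(ii) transfers this statement to the true law. Jensen's inequality and the Lipschitz property of $\ell$ complete the proof. ∎

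*Proof of Theorems 1(ii) and 2(ii).* Take $\beta=\varepsilon/4$, so that $\theta>1/(1+\varepsilon)$. For Theorem 1, the network has $n_0\ge h\ge n$ nodes. For Theorem 2, Proposition F.1(i) shows that $G\in\mathcal G_k(m,d)$ with probability $1-o(1)$.

By Proposition F.2 and Markov's inequality, with probability $1-o(1)$, the network also has a rule of risk $o(1)$. Removing the exceptional networks changes a mean risk by $o(1)$. By Proposition F.1(iii), every blind denoiser has risk at least $c_1(\varepsilon/64)^2-o(1)$ on one of the remaining networks. ∎

### F.3. Memorization by latent motifs

*Proof of Theorem 4(ii).* Use the same construction with $\eta=1/16$ and small $\theta$. The constants in the $O$-terms below do not depend on $\theta$.

For each injective map from $\{1,\dots,k\}$ into some $\Gamma_i$ whose clean entries $\alpha'$ include at least $\rho L/2$ ones, take the motif with off-chain entries $p+(1-p-q)\alpha'$. Call these motifs $\mathcal L_1,\dots,\mathcal L_r$. For large $k$, we have $\log r\le2\theta Ck^2$. Normalizing the motifs does not change their cone.

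Under the planted law, condition on $G$ and the path. The patch $y$ has independent entries, and its mean $\bar y$ is one of the motifs with probability $1-o(1)$. Assume that this is so. The fit $\hat y=\sum_j\lambda_j\mathcal L_j$ is the projection of $y$ onto the cone. Hence $\|\hat y\|_1\le\sqrt L\|y\|_2\le L$, which gives $\sum_j\lambda_j=O(1)$. The projection inequality yields
$$\|\hat y-\bar y\|_2^2\le\langle y-\bar y,\hat y-\bar y\rangle\le O(1)\max_j|\langle y-\bar y,\mathcal L_j\rangle|.$$
By Hoeffding's inequality, the right-hand side has mean $O(\sqrt{L\log(2r)})=O(\sqrt\theta L)$.

The marks are uniform, so $\mathbb E|\hat y_{ab}-\bar y_{ab}|=O(\theta^{1/4})$, and capping at 1 only reduces this error. The ramp loss satisfies
$$\ell(s,\alpha)\le\frac{|s-p-(1-p-q)\alpha|}{1-p-q}.$$
By Jensen's inequality and Proposition F.1(ii), the mean risk of the dictionary is $O(\theta^{1/4})+o(1)$. Choose $\theta$ so that the first term is at most $c_1\eta^2/2$, and take $K=2/\theta$. The networks then belong to the required class with probability $1-o(1)$, and Proposition F.1(iii) gives the constant gap. ∎
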